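# Randomized Sample Compressed Classifiers That Cannot Be Derandomized

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-wise risk bounds certify one sample compressed classifier, provided that it was drawn at random from a posterior. We ask whether the draw is needed, and show that it can be. We give a countable multiclass problem, with infinitely many labels, on which one retained example and a random message string achieve risk $O(\ln(m/\delta)/m)$ for every realizable distribution. Yet at every sample size $m$, every deterministic algorithm with outputs in the same class can be forced to have risk arbitrarily close to one. This remains true with any number of coin flips that depends only on $m$. Randomization therefore changes which classes are properly PAC learnable, and which problems are learnable in Vapnik's general setting. For binary classifiers without messages, we construct nearly uniform posteriors from which every deterministic, order-invariant choice of a compression set pays essentially the whole Littlestone-Warmuth penalty.

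## 1 Introduction

A sample compression algorithm describes its classifier by a few training examples and a message string [Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995]. The classical risk bounds charge for the length of this description. Laviolette and Marchand [2007] replaced the length by the divergence between a posterior and a prior, and obtained a bound on the average risk. Using Occam's Hammer [Blanchard and Fleuret, 2007], Shah [2008] then bounded the risk of the single classifier drawn from the posterior. This bound charges only for the posterior-to-prior ratio, so an arbitrarily long message can be almost free if it is drawn at random.

Once the guarantee concerns one classifier, it is natural to ask whether that classifier could have been chosen without a draw. There are good reasons to expect so. The training sample is itself random and can supply coin flips [Haussler et al., 1991]. Moreover, an algorithm with a bounded number of random seeds can be run on all of them, and the results compared on held-out data (see, e.g., Coregliano and Malliaris [2024]).

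We show that the answer is nevertheless negative. The obstruction comes from a feature of the sample compression prior: the distribution of the message may depend on the compression set. One example can then call for more randomness than the whole sample supplies. We prove the following.

- There is a countable class, with countably many labels, that a randomized scheme retaining one example learns properly with risk at most $\ln(8m^5/\delta)/(m-1)$ in the realizable case. Every deterministic proper algorithm has worst-case risk one at every sample size (Theorem 5). The class is also properly learnable in the agnostic sense by a randomized algorithm (Theorem 7).
- For classes closed under point-wise limits, we determine exactly when a deterministic algorithm can keep its worst-case risk below one. This happens if and only if some finitely many classifiers never all err on the same example (Theorem 4).
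- For binary classifiers without messages, we construct a posterior that is typically uniform on at least half of the compression sets of size $k$. Every deterministic, order-invariant selection from it still pays $\ln\binom mk$, up to an additive term depending only on the confidence (Theorem 10).

The closest earlier separation is due to Ben-David et al. [2026a], who show that randomization is necessary for proper learning from positive examples alone; see also Ben-David et al. [2026b]. In that model the error is measured partly on examples that the algorithm can never sample. Randomness is also known to matter against adaptive adversaries [Hanneke et al., 2021, Cohen et al., 2026] and under stability requirements [Hopkins and Moran, 2025]. Here the training and test examples come independently from the same distribution, and only small risk is required. To our knowledge, ours is the first separation of learnability in this setting. Methods that derandomize PAC-Bayes bounds for particular classes, such as majority votes [Leblanc and Germain, 2025], thus cannot extend to every reconstruction function.

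Section 2 fixes the notation. Section 3 gives the argument against bounded randomness and the result on closed classes. Section 4 proves the separation, Section 5 treats compression sets without messages, and Section 6 concludes.

## 2 Sample Compressed (SC) Classifiers

The input space $\mathcal X$ and the label space $\mathcal Y$ are countable throughout. A classifier $h$ *errs* on an example $\mathbf z=(\mathbf x,y)$ if $h(\mathbf x)\ne y$. Its risk $R(h)$ is the probability that it errs on $\mathbf z\sim\mathcal D$. It is *consistent* with a sample $S\sim\mathcal D^m$ if it errs on no example of $S$. We write $[N]=\{1,\dots,N\}$.

An SC classifier is specified by a set $\mathbf i\subset[m]$ of $k<m$ indices and a message $\sigma$. The indices select the compression set $\mathbf{z_i}$, and $\sigma$ belongs to a set $\mathcal M(\mathbf{z_i})$ of finite strings. A reconstruction function returns the classifier $\mathcal R(\mathbf{z_i},\sigma)$. As in Shah [2008], the prior factorizes:

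$$
P(\mathbf i,\sigma)=\binom mk^{-1}P_{\mathcal M(\mathbf{z_i})}(\sigma). \tag{1}
$$

A randomized SC algorithm draws $(\mathbf i,\sigma)$ from a posterior $Q_S$. Since $k$ is fixed, the rescaled posterior of Laviolette and Marchand [2007] equals $Q_S$. We need only the following standard zero-error form of the point-wise bound.

**Lemma 1** *Let $K\ge1$ and $\rho\in[0,1]$. Over the draw of $S\sim\mathcal D^m$ and $(\mathbf i,\sigma)\sim Q_S$, the classifier $h=\mathcal R(\mathbf{z_i},\sigma)$ satisfies*

$$
\Pr\Big[h\text{ is consistent},\ \ Q_S(\mathbf i,\sigma)\le KP(\mathbf i,\sigma),\ \ R(h)>\rho\Big]\le K(1-\rho)^{m-k}.
$$

**Proof.** The probability is at most $K$ times the probability, with $(\mathbf i,\sigma)$ drawn from $P$, that $h$ is consistent and $R(h)>\rho$. Under $P$, given $\mathbf i$, $\mathbf{z_i}$ and $\sigma$, the other $m-k$ examples are independent draws from $\mathcal D$. ∎

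We shall also use a consequence of Hoeffding's lemma. Minimizing the empirical risk over a finite set $F$, on $m$ examples independent of $F$, gives a classifier $\hat h$ with

$$
\mathbf E\,R(\hat h)\le\min_{h\in F}R(h)+\sqrt{\frac{\ln|F|}{2m}}. \tag{2}
$$

**Definition 2** *An algorithm for a class $\mathcal H$ with $M$ seeds is a map $A:(\mathcal X\times\mathcal Y)^m\times[M]\to\mathcal H$.*

Deterministic algorithms have $M=1$, and $r$ coin flips give $M=2^r$. The map need not be computable. It may use the order of the examples, and it need not compress them.

## 3 An Argument against Bounded Randomness

We seek examples $\mathbf z_1,\dots,\mathbf z_N$ such that the algorithm errs on each of them whenever it is trained on the others. The requirement is circular, since changing one example changes the classifiers that the other examples must defeat. We break the circle by taking the examples from sets of rapidly growing size. This device goes back to the free set theorem of Kuratowski [1951] and appears in finite form in Shelah [1988]. Ben-David et al. [2019] use its infinite form in learning theory.

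**Lemma 3** *Suppose that for every $L\ge1$ there is a finite set $Z_L$ of examples such that any $L$ or fewer members of $\mathcal H$ err on a common example of $Z_L$. Let $A$ be an algorithm for $\mathcal H$ with $M$ seeds and sample size $m\ge1$. Let $N>m$, and let $Y$ be a finite, possibly empty, set of examples.*

*Then there are integers $N\le L_1<\dots<L_N$ and examples $\mathbf z_t\in Z_{L_t}$ with the following property. For every sample with entries in $Y\cup\{\mathbf z_1,\dots,\mathbf z_N\}$ and every seed, the output of $A$ errs on $\mathbf z_t$ for at least $N-m$ indices $t$.*

**Proof.** First define the integers, in the order $t=1,\dots,N$, by

$$
L_t=M\Big(|Y|+N+\sum_{u<t}|Z_{L_u}|\Big)^m .
$$

They are at least $N$ and strictly increasing.

Next choose the examples, in the order $t=N,\dots,1$. When $\mathbf z_{t+1},\dots,\mathbf z_N$ have been chosen, put

$$
Y_t=Y\cup Z_{L_1}\cup\dots\cup Z_{L_{t-1}}\cup\{\mathbf z_{t+1},\dots,\mathbf z_N\}.
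$$

The algorithm has at most $M|Y_t|^m\le L_t$ different outputs on samples with entries in $Y_t$. Let $\mathbf z_t\in Z_{L_t}$ be an example on which all these outputs err.

Whatever the remaining choices are, $Y_t$ contains $Y$ and every $\mathbf z_u$ with $u\ne t$. Hence the output errs on $\mathbf z_t$ whenever the sample does not use the index $t$. A sample uses at most $m$ indices. ∎

For closed classes this lemma identifies exactly when deterministic algorithms fail completely. Fix a non-empty set $\mathcal Z$ of examples, and identify each classifier with its error pattern in $\{0,1\}^{\mathcal Z}$. Call a non-empty class $\mathcal H$ *closed* if it is closed in the product topology. The *worst-case risk* of an algorithm is the supremum of its expected risk over all distributions on $\mathcal Z$.

**Theorem 4** *Let $\mathcal H$ be closed, and consider algorithms with outputs in $\mathcal H$.*

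*(a) At every sample size, the least worst-case risk of a randomized algorithm is*

$$
\min_{P}\ \sup_{\mathbf z\in\mathcal Z}\ \Pr_{h\sim P}[h\text{ errs on }\mathbf z],
$$

*where $P$ ranges over the Borel probability measures on $\mathcal H$.*

*(b) If the members of every finite subset of $\mathcal H$ err on a common example of $\mathcal Z$, then every algorithm with finitely many seeds has worst-case risk one, at every sample size. Otherwise, for all large $m$, some deterministic algorithm has worst-case risk below one.*

**Proof.** (a) This is the usual minimax and compactness argument, as in Kelley [1959]. Drawing from $P$ without looking at the sample gives one inequality. For the other, let $v$ be the infimum of the worst-case risk over randomized algorithms. Then $\inf_hR(h)\le v$ for every $\mathcal D$. By the minimax theorem, for each finite $Z\subset\mathcal Z$ some $P$ errs with probability at most $v$ on every example of $Z$. These conditions define closed subsets of the weakly compact space of probability measures on $\mathcal H$. They have the finite intersection property, so one $P$ satisfies all of them.

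(b) Suppose that every finite subset has a common error. For each $\mathbf z$, the $L$-tuples of classifiers that all err on $\mathbf z$ form an open subset of the compact space $\mathcal H^L$. These subsets cover $\mathcal H^L$, and a finite subcover gives $Z_L$. Apply Lemma 3 with $Y=\emptyset$, and give each $\mathbf z_t$ mass $1/N$. The risk is always at least $1-m/N$, and $N$ is arbitrary.

Conversely, suppose that the members of a finite set $F$ never all err on the same example. Then $\min_{h\in F}R(h)\le1-1/|F|$ for every $\mathcal D$, and Equation 2 applies. ∎

Hashing shows how far apart the two criteria are. Let the inputs be pairs of distinct integers, all labelled $+1$. A map $c:\mathbb N\to[q]$, with $q\ge2$, predicts $+1$ on $\{u,v\}$ when $c(u)\ne c(v)$, so its risk is its collision probability. The class is closed, being a continuous image of $[q]^{\mathbb N}$. A uniformly random map has expected risk $1/q$ and uses no data. However, among any $q^L+1$ integers there are two that collide under each of $L$ given maps. Thus no deterministic rule, however many pairs it samples, can guarantee an expected collision probability bounded away from one.

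## 4 Randomized SC Classifiers with No Deterministic Counterpart

In the hashing example the random classifier need not approach the best risk in the class. We now construct a problem on which it does.

For each *level* $j\ge1$, let $\Sigma_j$ be the set of binary strings of length $2^j$, and put

$$
s_j=\sqrt{|\Sigma_j|}=2^{2^{j-1}} .
$$

An input is a pair $(j,E)$, where $E\subset\Sigma_j$ is a *blacklist* of at most $s_j$ strings. A message is a finite sequence of blocks $\sigma=(\sigma_1,\dots,\sigma_J)$, with $J\ge1$ and $\sigma_j\in\Sigma_j$. The labels are the messages together with one further symbol $\star$. The class $\mathcal H_\star$ consists of the classifiers

$$
h_\sigma(j,E)=\begin{cases}\star&\text{if } j\le J\text{ and }\sigma_j\notin E,\\ \sigma&\text{otherwise.}\end{cases}
$$

The idea of letting a classifier use its own name as a label is taken from the Cantor classes of multiclass learning [Daniely and Shalev-Shwartz, 2014].

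We call $\mathcal D$ *realizable* if $\inf_{h\in\mathcal H_\star}R(h)=0$. In that case a sample is almost surely consistent with some member of $\mathcal H_\star$.

### 4.1 The separation in the realizable case

Our compression sets consist of one example $((J,E),y)$. If $y\ne\star$, no message is needed and the reconstruction is $h_y$. If $y=\star$, the admissible messages are those with exactly $J$ blocks, their prior is uniform, and $\sigma$ is reconstructed as $h_\sigma$.

The algorithm has two cases.

1. If the sample contains a label other than $\star$, it retains one such example.
2. Otherwise it retains an example of the highest level, and draws the message uniformly from the admissible messages that give a consistent classifier.

Its behaviour on samples consistent with no member of $\mathcal H_\star$ is immaterial.

**Theorem 5** *Let $m\ge2$ and $\delta,\epsilon\in(0,1)$.*

*(a) For every realizable $\mathcal D$, with probability at least $1-\delta$, the randomized SC classifier above has risk at most*

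$$
\frac{\ln(8m^5/\delta)}{m-1}.
$$

*(b) For every $M$ and every algorithm for $\mathcal H_\star$ with $M$ seeds, there is a finitely supported $\mathcal D$ on which some member of $\mathcal H_\star$ has risk zero, while the algorithm's output has risk at least $1-\epsilon$ with probability one.*

*(c) Consider any randomized algorithm with outputs in $\mathcal H_\star$ whose output distribution has Shannon entropy bounded over all samples of size $m$. The supremum of its expected risk over realizable distributions is one.*

**Proof.** (a) Let $S$ be consistent with $h_\tau$. If $S$ contains a label other than $\star$, that label is $\tau$. The output is then $h_\tau$, and $Q_S/P=m$.

Suppose instead that all labels are $\star$, and let $J$ be the highest level in $S$. Then $\tau$ has at least $J$ blocks. Call a level $j$ *low* if $s_j<2m$, and *high* otherwise. If $j_0$ is the last low level, then

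$$
\prod_{j\le j_0}|\Sigma_j|=2^{2^{j_0+1}-2}=\frac{s_{j_0}^4}{4}<4m^4. \tag{3}
$$

So a uniform message with $J$ blocks agrees with $\tau$ on all its low blocks with probability at least $1/(4m^4)$. When it does, it is correct on all the examples of $S$ at low levels.

A blacklist at a high level $j$ contains the block $\sigma_j$ with probability at most $s_j/|\Sigma_j|=1/s_j\le1/(2m)$. Hence the message is correct on all the examples of $S$ at high levels with probability at least $1/2$, independently of its low blocks.

The consistent messages therefore have prior mass at least $1/(8m^4)$. Including the factor $1/m$ from Equation 1, we get $Q_S\le8m^5P$. Lemma 1 with $k=1$ and $K=8m^5$ gives the claim.

(b) Let $Z_L$ be the finite set of all examples of level $L$ with label $\star$. Given at most $L$ messages, let $E$ consist of the $L$th blocks of those that have one. Then $|E|\le L\le s_L$, and all the corresponding classifiers err on $((L,E),\star)$.

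Apply Lemma 3 with $Y=\emptyset$ and $N>m/\epsilon$, and let $\mathcal D$ be uniform on the resulting examples. The output always has risk at least $1-m/N$. The examples lie on distinct levels, and each blacklist is a proper subset of its $\Sigma_j$. Thus some message with $L_N$ blocks avoids all the blacklists, and its classifier has risk zero.

(c) Let $\eta>0$ bound the entropy, measured in nats. For each sample, at most $e^{\eta/\epsilon}$ outputs have probability at least $e^{-\eta/\epsilon}$. By Markov's inequality, together they carry probability at least $1-\epsilon$. Listing them, with repetitions if necessary, defines an algorithm with $\lceil e^{\eta/\epsilon}\rceil$ seeds. On the distribution that (b) gives for this algorithm, the original algorithm has expected risk at least $(1-\epsilon)^2$. Let $\epsilon\to0$. ∎

Thus $\mathcal H_\star$ is properly PAC learnable, but only with randomization.

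Properness matters here. The improper rule that predicts $\star$ everywhere unless it has seen a name also learns the class. The infinite label space is unavoidable: with finitely many labels, every learnable class is learned by any empirical risk minimizer [Ben-David et al., 1995]. Replacing $\star$ by $+1$ and every name by $-1$ does give a binary SC scheme, for which the same proof works over the realizable distributions whose labels are all $+1$.

The distribution in part (b) depends on $m$. A single distribution can also make the convergence as slow as we wish.

**Theorem 6** *For each $m$, let $A_m$ be an algorithm for $\mathcal H_\star$ with finitely many seeds, and let $a_m\to0$. There is a realizable $\mathcal D$ such that, for infinitely many $m$, the output of $A_m$ has risk at least $a_m$ with probability at least $1/2$.*

**Proof.** Put $p_1=1/2$ and $m_0=0$. For $i\ge1$, choose $m_i>m_{i-1}$ with $a_{m_i}\le p_i/2$, and put $p_{i+1}=p_i/(4m_i)$. Then $\sum_ip_i<1$ and $\sum_{l>i}p_l\le1/(2m_i)$. Give the mass $1-\sum_ip_i$ to the example $((1,\emptyset),\star)$.

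At stage $i$, apply Lemma 3 to $A_{m_i}$, with the sets $Z_L$ from the proof of Theorem 5(b). Let $Y$ consist of all examples chosen so far, and let $N\ge2m_i$ exceed all their levels. Spread the mass $p_i$ evenly over the $N$ new examples.

All chosen examples lie on distinct levels. Longer and longer messages that avoid their blacklists have risk tending to zero, so $\mathcal D$ is realizable. With probability at least $1/2$, a sample of size $m_i$ contains no example from a later stage. The output then errs on at least half of the examples of stage $i$, and its risk is at least $p_i/2\ge a_{m_i}$. ∎

### 4.2 The agnostic case

Learnability in the general setting of Vapnik [1995] requires approaching the best risk in the hypothesis space uniformly over all distributions. Both deterministic and randomized rules have been studied in that setting [Shalev-Shwartz et al., 2010]. The next result, together with Theorem 5(b), shows that they define different notions of learnability.

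**Theorem 7** *For every $m\ge2$, there is a randomized algorithm that uses $2m$ examples and outputs $\hat h\in\mathcal H_\star$ such that, for every distribution $\mathcal D$,*

$$
\mathbf E\,R(\hat h)\le\inf_{h\in\mathcal H_\star}R(h)+\frac3m+\sqrt{\frac{\ln(5m^4)}{2m}} .
$$

**Proof.** Define low and high levels as before. Let $J$ be the highest level among the first $m$ examples, and draw one uniform block for each high level $j\le J$. Form a set $F$ containing:

- $h_\tau$ for every message $\tau$ that occurs as a label among the first $m$ examples;
- $h_\sigma$ for every message $\sigma$ with $J$ blocks whose high blocks are the drawn ones.

By Equation 3, $|F|\le m+4m^4\le5m^4$. Output the member of $F$ with least empirical risk on the last $m$ examples.

Fix $\tau$, and let $p$ be the probability of the label $\tau$. Take a candidate $h_\sigma$ of the second kind that agrees with $\tau$ on every low block that both messages have. If $h_\tau$ is correct on $((j,E),y)$ and $h_\sigma$ is not, then one of the following holds:

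1. $y=\tau$;
2. $j>J$;
3. $j\le J$ is high and $\sigma_j\in E$.

The second case has expected mass at most $1/(m+1)$, by exchangeability. The third has expected mass at most $1/(2m)$. The first has mass $p$, and it matters only when $h_\tau\notin F$, which has probability at most $(1-p)^m$. Since $p(1-p)^m\le1/m$,

$$
\mathbf E\min_{h\in F}R(h)\le R(h_\tau)+\frac3m .
$$

Equation 2 completes the proof. ∎

### 4.3 Both sources of information are needed

Call the message priors *uniformly tight* if, for every $\gamma>0$, there is an $M$ such that each $P_{\mathcal M(\mathbf{z_i})}$ gives mass at least $1-\gamma$ to some set of at most $M$ messages. This holds when the messages are binary strings of bounded length. It also holds when $k=0$, since there is then only one message prior. In these cases a hold-out argument removes the draw.

**Proposition 8** *Let the message priors be uniformly tight, and fix $K\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose that for every $\mathcal D$ in some family, with probability at least $1-\delta$, a randomized SC algorithm draws a pair with $Q_S\le KP$ and risk at most $\epsilon$. Then a deterministic algorithm, using the same reconstruction function and a sample size independent of $\mathcal D$, has risk at most $2\epsilon$ with probability at least $1-3\delta$ on that family.*

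**Proof.** Take $\gamma=\delta/K$, and keep the corresponding messages for each compression set. This leaves at most $T=M\binom mk$ classifiers. The probability of drawing a discarded pair with $Q_S\le KP$ is at most $K\gamma=\delta$. So with probability at least $1-2\delta$, one of the kept classifiers has risk at most $\epsilon$. Select among them by empirical risk on $\lceil2\epsilon^{-2}\ln(2T/\delta)\rceil$ further examples, and apply Hoeffding's inequality. ∎

For finite messages and posterior-to-prior ratios bounded in terms of $m$, the compression size one in Theorem 5 is therefore the smallest possible.

## 5 Recovering the Littlestone-Warmuth Penalty under Order-Invariant Selection

Without messages, Proposition 8 rules out a separation of the above kind. The draw can still determine which risk bound holds.

Write $C=\binom mk$. By Lemma 1, a consistent classifier drawn with $Q_S\le2P$ has risk at most $1-(\delta/2)^{1/(m-k)}$, except with probability $\delta$. For an arbitrary choice of consistent compression set we take $K=C$, and obtain the Littlestone-Warmuth bound $1-(\delta/C)^{1/(m-k)}$.

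A *selector* with $M$ seeds maps a sample and a seed to a compression set in the support of $Q_S$. It is *order-invariant* if permuting the sample does not change which examples are selected. Hanneke and Kontorovich [2019] show, in the agnostic case, that the logarithmic penalty of sample compression cannot be removed in general. We show that it can be forced on every order-invariant selector even when a random draw avoids it.

Ramsey arguments have been applied to compression and to PAC-Bayes bounds by David et al. [2016] and Livni and Moran [2020]. We need the structural form of Ramsey's theorem. For fixed $k<m$, a *structure* is a finite linearly ordered set equipped with:

- a bit $e(I,x)$ for each $k$-subset $I$ and each $x\notin I$;
- a non-empty family $G(T)$ of $k$-subsets of $T$, for each $m$-subset $T$.

Written in terms of ranks, these data are colourings of the $(k+1)$-subsets and the $m$-subsets from finite palettes. Isomorphisms and copies preserve the order, $e$ and $G$.

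**Theorem 9** *[Nešetřil and Rödl, 1977, Abramson and Harrington, 1978] For every structure $U$ and integer $c$, there is a structure $X$ such that every colouring of the $m$-subsets of $X$ with $c$ colours admits a copy of $U$ in which isomorphic $m$-subsets have the same colour.*

The theorem is usually stated for one isomorphism type. The form above follows by applying it to the finitely many types in turn.

**Theorem 10** *Let $1\le k<m$, $M\ge1$ and $\delta\in(0,1)$, and suppose that*

$$
q_0=8\Big(\frac{5M\ln(4/\delta)}{C}\Big)^{1/M}<1 .
$$

*There are a finite input space, a reconstruction function for binary classifiers with compression size $k$ and no message, and an order-invariant posterior with the following property. For every order-invariant selector with $M$ seeds, there is a distribution under which, with probability at least $1-\delta$:*

*(i) $Q_S$ is uniform on at least $C/2$ compression sets, all of which give consistent classifiers;*

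*(ii) for every seed, the selected classifier has risk at least $\rho_0=1-q_0^{1/(m-k)}$.*

**Proof.** Put $q=8(4M\ln(4/\delta)/C)^{1/M}$ and $\rho=1-q^{1/(m-k)}$, so that $\rho>\rho_0$. Choose $N\ge4m^2/\delta$ so large that a binomial variable with parameters $N-k$ and $\rho$ is below $\rho_0N$ with probability at most $\delta/(4C)$.

*The scheme.* Let $U$ be a structure containing a copy of every structure on $[N]$. Let the input space be the structure $X$ of Theorem 9, with $c=C^M$. A compression set with $k$ distinct inputs $I$ is reconstructed as the classifier that predicts $-1$ exactly on those $x\notin I$ with $e(I,x)=1$. For a sample with $m$ distinct inputs $T$, the posterior is uniform on $G(T)$. When inputs repeat, use the constant classifier $+1$ and the prior, respectively.

Fix a selector. Colour each $m$-subset $T$ by the $M$ sets that it selects, written in ranks, when all labels are $+1$. On some copy of $U$ this colour is a function $\phi(e|_T,G(T))$ of the structure induced on $T$. Every structure on $m$ points occurs in $U$, so $\phi$ is defined on all of them, and the entries of $\phi(e,G)$ belong to $G$. It remains to find one structure on $[N]$ that defeats $\phi$.

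*Random errors.* Mark each $k$-subset of $[N]$ independently with probability $1/8$. For marked $I$, let the bits $e(I,x)$ be independent with mean $\rho$. For unmarked $I$, let them be zero.

Fix an $m$-subset $T$. Let $G_1$ consist of the $k$-sets $I\subset T$ with $e(I,x)=0$ for all $x\in T\setminus I$. It contains all the unmarked ones. The hypothesis $q_0<1$ implies $C>40\ln(4/\delta)$, so Hoeffding's inequality gives

$$
\Pr\big[|G_1|<3C/4\big]\le e^{-C/32}\le\delta/4 .
$$

*Steering the selector.* Condition on any value of $e|_T$ for which $|G_1|\ge3C/4$. For $u=1,\dots,\lceil C/(4M)\rceil$, let $O_u$ be the set of entries of $\phi(e|_T,G_u)$, and put $G_{u+1}=G_u\setminus O_u$. Each of these $G_u$ has more than $C/2$ members. The sets $O_u$ are disjoint, have at most $M$ members each, and are determined by $e|_T$.

Under the conditioning, the members of $G_1$ are marked independently, each with probability

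$$
\frac{q/8}{q/8+7/8}\ge\frac q8 .
$$

Hence the probability that no $O_u$ is entirely marked is at most

$$
\exp\Big(-\frac{C}{4M}\Big(\frac q8\Big)^M\Big)=\frac\delta4 .
$$

Finally, without the conditioning, the probability that some marked $I\subset T$ has $\sum_xe(I,x)<\rho_0N$ is at most $\delta/4$, by the choice of $N$.

*The distribution.* Say that $T$ is *captured* if some $G\subset G_1$ with $|G|\ge C/2$ makes every entry $I$ of $\phi(e|_T,G)$ satisfy $\sum_xe(I,x)\ge\rho_0N$. We have shown that each $T$ is captured with probability at least $1-3\delta/4$. Fix bits $e$ for which at least this fraction of the $m$-subsets are captured.

For each captured $T$, let $G(T)$ be a family witnessing the capture, and define the other $G(T)$ arbitrarily. These choices do not interfere, because $G(T)$ is not part of the structure induced on any other $m$-subset.

The resulting structure on $[N]$ occurs inside our copy of $U$. Let $\mathcal D$ be uniform on that occurrence, with all labels $+1$. A sample repeats an input with probability at most $m^2/N\le\delta/4$. Otherwise its inputs form a uniform $m$-subset, and (i) and (ii) hold whenever this subset is captured. ∎

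For $M=1$, the quantity $-(m-k)\ln(1-R)$ for the selected classifier thus lies, with probability at least $1-2\delta$, between

$$
\ln\binom mk-\ln\big(40\ln(4/\delta)\big)\qquad\text{and}\qquad\ln\binom mk+\ln\frac1\delta .
$$

For a draw from the same posterior it is at most $\ln(2/\delta)$, with the same probability. With $r$ coin flips and fixed $\delta$, the selector still pays $2^{-r}\ln\binom mk-O(1)$.

Unlike Theorem 5, this result concerns selection from a specially constructed posterior, and order-invariance is essential to it. When the inputs are distinct and $|G(T)|\ge C/2$, a selector can apply an at most two-to-one map into $G(T)$ to the set of the first $k$ inputs. Given the unordered sample, this simulates a posterior with $Q_S\le2P$.

## 6 Conclusion

The random draw in a point-wise bound cannot always be replaced by a careful choice. When the message prior depends on the compression set, a randomized SC algorithm can properly learn a multiclass problem on which every deterministic proper algorithm fails, at every sample size. When there is no message, the draw can account for essentially the whole improvement over the Littlestone-Warmuth bound, as compared with order-invariant selection.

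Two questions remain. Our hard distributions use inputs of tower-type size in $m$, and we do not know whether that size is necessary. Also, Theorem 4 decides when the deterministic worst-case risk equals one, but does not give its value otherwise.
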